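# A NOTE ON AN ELEMENTARY APPROACH TO STRONG STATIONARITY FOR A CLASS OF MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Henrion, Outrata and Surowiec gave an inner approximation of the Fréchet normal cone to the graph of the solution mapping of a smooth variational inequality over a convex polyhedron. They showed that it is exact under strong regularity and a range condition on the critical cone. We give a short proof of this theorem which uses only basic facts about polyhedral cones and the classical implicit function theorem. The key observation is that the two hypotheses make the constraint mapping a submersion, once its components orthogonal to the critical cone are discarded.

*Keywords:* mathematical programs with equilibrium constraints, S-stationary points, Fréchet normal cone, critical cone, strong regularity

*Classification:* 90C30, 49J53

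## 1. INTRODUCTION

A local solution of a *mathematical program with equilibrium constraints* (MPEC) is S(trongly)-stationary as soon as the chain rule for the Fréchet normal cone to the feasible set holds with equality. For equilibria governed by variational inequalities, this is classical when the Jacobian with respect to the control is surjective, the case of an *ample parameterization* ([3]). The main theorem of Henrion, Outrata and Surowiec [7, Theorem 3.1] gives equality without surjectivity, for strongly regular variational inequalities over polyhedra which satisfy a range condition.

The proof in [7] rests on nonsmooth sensitivity analysis. Robinson's implicit function theorem [10] provides a Lipschitz localization of the solution mapping. A second theorem ([9, Theorem 6.3]) identifies the directional derivatives of this localization as solutions of linearized variational inequalities. The multipliers are then constructed from two special families of tangent directions. Later work treats constraint sets given by smooth inequalities ([6, 8]) and gives general criteria for equality in the chain rule ([1, 5]). Closest to this note is the criterion of Gfrerer and Outrata [5], which combines metric subregularity with a nondegeneracy condition involving a subspace.

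The purpose of this note is to show that neither nonsmooth sensitivity analysis nor metric subregularity is needed for the theorem of [7]. Near the reference point, the variational inequality depends only on the projection of its single-valued part onto the span of the critical cone. A few lines of linear algebra show that, under the hypotheses of [7], the projected problem *is* amply parameterized. The theorem then becomes a smooth change of variables.

The individual ingredients are known, and we prove them in the form needed. They are the reduction lemma ([2], [4, Lemma 2E.4]), the change of variables in normal cones ([11, Exercise 6.7]), and the nonsingularity of a reduced Jacobian, which is a special case of the critical face condition of [2]. Our contribution is the observation that the hypotheses of [7] force the projected problem to be ample, and the proof which results. We are not aware of an earlier use of this observation. For completeness, we also give direct proofs of the nonpolyhedral approximation in [7] and of the sign test which turns M-stationarity multipliers into S-stationarity multipliers, both for linearly independent constraint gradients.

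We write $\operatorname{gph}$ for a graph, $\operatorname{Im}$ for the range of a linear mapping and $K^-$ for the negative polar of a cone $K$. Inequalities between vectors are meant componentwise.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Consider the MPEC

$$\min_{x,w}\{f(x,w)\mid w\in S(x)\}, \tag{1}$$

where $S(x)$ is the solution set of the generalized equation

$$0\in F(x,w)+N_C(w). \tag{2}$$

The mappings $f:\mathbb R^s\times\mathbb R^r\to\mathbb R$ and $F:\mathbb R^s\times\mathbb R^r\to\mathbb R^r$ are continuously differentiable, $C\subseteq\mathbb R^r$ is closed and convex, and $N_C$ is the normal cone of convex analysis. We fix $(\bar x,\bar w)\in\operatorname{gph}S$ and, after a translation, assume that $(\bar x,\bar w)=(0,0)$. We abbreviate

$$\bar n:=-F(\bar x,\bar w),\qquad F_x:=\nabla_xF(\bar x,\bar w),\qquad F_w:=\nabla_wF(\bar x,\bar w).$$

The *contingent cone* $T_\Omega(a)$ consists of all $h$ such that $a+\tau_kh_k\in\Omega$ for some sequences $\tau_k\searrow0$ and $h_k\to h$. Its polar is the *Fréchet normal cone* $\widehat N_\Omega(a)$. Put

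$$\Sigma(\xi):=\{w\mid \xi+\bar n-F_ww\in N_C(w)\}. \tag{3}$$

Then (2) is *strongly regular* at $(\bar x,\bar w)$ if, for some neighborhood $\mathcal V$ of $\bar w$, the mapping $\xi\mapsto\Sigma(\xi)\cap\mathcal V$ is single-valued and Lipschitz near $0$. The point $(\bar x,\bar w)$ is *S-stationary* if there is $(u^*,b^*)\in\widehat N_{\operatorname{gph}N_C}(\bar w,\bar n)$ with

$$-\nabla f(\bar x,\bar w)=(-F_x^Tb^*,\;u^*-F_w^Tb^*). \tag{4}$$

Until the end of Section 3.1, $C$ is a convex polyhedron. Besides the classical implicit function theorem, we use two textbook facts:

- Near $0$, the set $C$ coincides with $T_C(0)$, and this cone consists of the nonnegative combinations of finitely many vectors.
- A closed convex cone is the polar of its polar.

Let $K:=T_C(\bar w)\cap\{\bar n\}^\perp$ be the *critical cone*, $L:=K-K$ its span and $P$ the orthogonal projection onto $L$. Note that $P\bar n=0$. Consider the closed cone

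$$D:=\operatorname{gph}N_K=\{(v,y)\in K\times K^-\mid\langle v,y\rangle=0\}.$$

Since $y-Py$ is orthogonal to $K$,

$$(v,y)\in D\iff(v,Py)\in D. \tag{5}$$

Since $D$ lies in $K\times K^-$ and contains $K\times\{0\}$ and $\{0\}\times K^-$,

$$D^-=K^-\times K. \tag{6}$$

**Lemma 2.1 (reduction lemma, cf. [2]).** For all $(w,n)$ close to $(0,\bar n)$,

$$n\in N_C(w)\iff(w,Pn)\in D. \tag{7}$$

*Proof.* Let $g_1,\dots,g_\ell$ generate $T_C(0)$. For small $w$, the relation $n\in N_C(w)$ means that $\langle n,g_i\rangle\le0$ for all $i$ and that $w$ is a nonnegative combination of the $g_i$ orthogonal to $n$. We have $\langle\bar n,g_i\rangle\le0$ for all $i$, so the $g_i$ for which equality holds generate $K$. The others satisfy $\langle n,g_i\rangle<0$ for $n$ near $\bar n$ and thus play no role in the criterion. Deleting them leaves the same criterion for $n\in N_K(w)$. Now apply (5). $\square$

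## 3. COMPUTING $\widehat N_{\operatorname{gph}S}$

### 3.1. Polyhedral feasible sets

The following statement contains [7, Theorem 3.1] in full.

**Theorem 3.1.** Let $C$ be a convex polyhedron and $(\bar x,\bar w)\in\operatorname{gph}S$. Then

$$\widehat N_{\operatorname{gph}S}(\bar x,\bar w)\supseteq\{(-F_x^Tv^*,\;u^*-F_w^Tv^*)\mid u^*\in K^-,\ v^*\in K\}, \tag{8}$$

with equality provided that

$$\operatorname{Im}(PF_x)=L. \tag{9}$$

Condition (9), and hence equality in (8), holds whenever (2) is strongly regular at $(\bar x,\bar w)$ and

$$F_wK\subseteq\operatorname{Im}F_x. \tag{10}$$

*Proof.* Put

$$H(x,w):=(w,-PF(x,w)),\qquad M:=\nabla H(0)=\begin{bmatrix}0&\mathrm{Id}\\-PF_x&-PF_w\end{bmatrix},\qquad T:=T_{\operatorname{gph}S}(0).$$

Then $H(0)=0$, and $\operatorname{gph}S$ coincides with $H^{-1}(D)$ near $0$ by (7). By (6), the right-hand side of (8) is $M^TD^-$.

*Step 1: the inclusion.* Let $h\in T$, with sequences $\tau_k$ and $h_k$ as in the definition. Since $D$ is a closed cone, $Mh=\lim H(\tau_kh_k)/\tau_k\in D$. Hence $\langle M^Tp,h\rangle\le0$ for all $p\in D^-$, which is (8).

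*Step 2: (9) implies equality.* The mapping $H$ takes its values in $Y:=\mathbb R^r\times L$, and (9) gives $\operatorname{Im}M=Y$. Let $R:Y\to\mathbb R^{s+r}$ be a linear right inverse of $M$. Given $h$ with $Mh\in D$, consider the equation

$$H(\tau h+Rq)-\tau Mh=0$$

in the unknown $q\in Y$. At $(\tau,q)=(0,0)$, the left-hand side vanishes, its derivative in $q$ is the identity, and its derivative in $\tau$ is zero. The implicit function theorem yields a solution $q(\tau)=o(\tau)$. Thus $\tau h+Rq(\tau)\in\operatorname{gph}S$ for small $\tau>0$, so $h\in T$.

Now let $h^*\in T^-$. We have just seen that $T$ contains $\ker M$. Hence $h^*$ is orthogonal to $\ker M$, and $h^*=M^Tp$ for some $p\in\operatorname{Im}M=Y$. For any $(v,y)\in D$, the pair $(v,Py)$ lies in $D\cap Y$ by (5), so it equals $Mh$ for some $h\in T$. Therefore

$$\langle p,(v,y)\rangle=\langle p,(v,Py)\rangle=\langle h^*,h\rangle\le0.$$

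This shows that $p\in D^-$, as required.

*Step 3: strong regularity and (10) imply (9).* Suppose that $v_1,v_2\in K$ satisfy $PF_w(v_1-v_2)=0$. For small $\tau>0$, put $\xi:=\tau F_wv_1$. Then

$$P(\xi+\bar n-\tau F_wv_i)=0,\qquad i=1,2.$$

By (7), both $\tau v_1$ and $\tau v_2$ belong to $\Sigma(\xi)$, and strong regularity forces $v_1=v_2$. So $PF_w$ maps $L$ injectively into itself, and hence onto itself. Since $\operatorname{Im}F_x$ is a subspace, (10) gives $F_wL\subseteq\operatorname{Im}F_x$. Consequently,

$$L=PF_wL\subseteq\operatorname{Im}(PF_x)\subseteq L.\qquad\square$$

Strong regularity entered only through the local uniqueness of solutions in (3). Neither their existence nor their Lipschitz continuity was used.

Condition (9) is a nondegeneracy condition of the type considered in [5], with the subspace $\{0\}\times L^\perp$, and we do not claim that its sufficiency is new. One could replace Step 2 by the general chain rule of [5], after verifying metric subregularity. This detour is unnecessary here because, by (7), the set $\operatorname{gph}N_C$ itself is locally invariant under that subspace.

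Theorem 3.1 yields the optimality condition of [7, Theorem 3.3].

**Corollary 3.2.** Let $C$ be a convex polyhedron and $(\bar x,\bar w)$ a local solution of (1). If (9) holds, in particular if (2) is strongly regular at $(\bar x,\bar w)$ and (10) holds, then $(\bar x,\bar w)$ is S-stationary.

*Proof.* By local optimality, $-\nabla f(\bar x,\bar w)$ belongs to $\widehat N_{\operatorname{gph}S}(\bar x,\bar w)$, and hence to the right-hand side of (8). By (5) and (7), $\operatorname{gph}N_C$ coincides with $(0,\bar n)+D$ near $(0,\bar n)$. Its Fréchet normal cone there is $K^-\times K$ by (6), and (4) follows. $\square$

Condition (9) is strictly weaker than the hypotheses of [7]. For $C=\mathbb R^2_+$ and $F(x,w)=(-x,1+w_1)$ with $x\in\mathbb R$, one has $K=\mathbb R_+\times\{0\}$ at the origin, and (9) holds. However, (10) fails, and so does strong regularity, because $\Sigma(0)\supseteq K$.

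### 3.2. Nonpolyhedral convex feasible sets

From now on, let $C=\{w\mid A(w)\le0\}$, where $A:\mathbb R^r\to\mathbb R^m$ is twice continuously differentiable with convex components. We drop the inactive constraints, so that $A(\bar w)=0$, and assume that $J:=\nabla A(\bar w)$ is surjective. For $w\in C$ near $\bar w$, the Karush–Kuhn–Tucker theorem gives

$$N_C(w)=\{\nabla A(w)^T\lambda\mid\lambda\ge0,\ \langle\lambda,A(w)\rangle=0\}.$$

Let $\bar\lambda$ be the unique vector with $J^T\bar\lambda=\bar n$, and put

$$I_+:=\{j\mid\bar\lambda_j>0\},\qquad I_0:=\{j\mid\bar\lambda_j=0\},\qquad Q:=\sum_{j=1}^m\bar\lambda_j\nabla^2A_j(\bar w).$$

The second assertion below is the inclusion of [7, Proposition 3.5], obtained there from a strongly regular generalized equation in $(w,\lambda)$.

**Proposition 3.3 (an inner approximation).** Let $A(\bar w)=0$, let $J$ be surjective, and let $(v^*,\mu^*)\in\mathbb R^r\times\mathbb R^m$ satisfy

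$$(Jv^*)_{I_+}=0,\qquad(Jv^*)_{I_0}\ge0,\qquad\mu^*_{I_0}\ge0. \tag{11}$$

Then, with $u^*:=Qv^*+J^T\mu^*$,

$$(u^*,-v^*)\in\widehat N_{\operatorname{gph}N_C}(\bar w,\bar n)\quad\text{and}\quad(F_x^Tv^*,\;u^*+F_w^Tv^*)\in\widehat N_{\operatorname{gph}S}(\bar x,\bar w).$$

*Proof.* Let $(w_k,n_k)=(\bar w,\bar n)+\tau_k(v,y)+o(\tau_k)$ lie in $\operatorname{gph}N_C$, with $\tau_k\searrow0$. The associated multiplier

$$\lambda_k=[\nabla A(w_k)\nabla A(w_k)^T]^{-1}\nabla A(w_k)n_k$$

is a continuously differentiable function of $(w_k,n_k)$. Hence $\lambda_k=\bar\lambda+\tau_k\mu+o(\tau_k)$ for some $\mu$. For large $k$, we have $n_k=\nabla A(w_k)^T\lambda_k$, $A(w_k)\le0$, $A_{I_+}(w_k)=0$ and $\lambda_k\ge0$. Expanding to first order gives

$$y=Qv+J^T\mu,\qquad Jv\le0,\qquad(Jv)_{I_+}=0,\qquad\mu_{I_0}\ge0.$$

By the symmetry of $Q$ and (11),

$$\langle u^*,v\rangle-\langle v^*,y\rangle=\langle\mu^*,Jv\rangle-\langle Jv^*,\mu\rangle\le0.$$

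This proves the first assertion. The second follows because $(v,-F_xd-F_wv)$ is tangent to $\operatorname{gph}N_C$ whenever $(d,v)$ is tangent to $\operatorname{gph}S$. $\square$

## 4. FROM M-STATIONARITY TO STRONG STATIONARITY

In the setting of Section 3.2, the explicit M-stationarity conditions of [7, Proposition 2.2] ask for a pair $(v^*,\mu^*)$ such that

$$-\nabla f(\bar x,\bar w)=(F_x^Tv^*,\;F_w^Tv^*+Qv^*+J^T\mu^*),\qquad(Jv^*)_{I_+}=0, \tag{12}$$

and, for all $j\in I_0$,

$$(Jv^*)_j<0\ \Rightarrow\ \mu_j^*=0,\qquad(Jv^*)_j>0\ \Rightarrow\ \mu_j^*\ge0. \tag{13}$$

**Theorem 4.1 (a sign test).** Let $A(\bar w)=0$ and let $J$ be surjective. If some pair $(v^*,\mu^*)$ satisfies (12), (13) and $(Jv^*)_{I_0}>0$, then $(\bar x,\bar w)$ is S-stationary.

*Proof.* By (13), $\mu^*_{I_0}\ge0$, so (11) holds. Proposition 3.3 and (12) give (4) with $b^*=-v^*$. $\square$

This is [7, Theorem 4.1] without its second-order condition, and with the sign assumption understood as in the proof given there, namely as an assumption on an M-stationarity multiplier.

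The printed assumption in [7] mentions only the first equation in (12), but (13) cannot be left out. To see this, take $F(x,w)=w$, $A(w)=-w$ and $f(x,w)=-w$ with scalar $x$ and $w$. Then $S(x)=\{0\}$, the origin is a solution, $J=-1$ is surjective and $F_w+Q=1$ is positive definite. The pair $(v^*,\mu^*)=(-1,-2)$ satisfies (12) and $Jv^*>0$. Yet (4) would require $1=u^*-b^*$ with $u^*\le0\le b^*$, so the origin is not S-stationary. The same example shows that strong regularity alone does not give equality in (8).
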